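# The cost of row-wise permutation testing for Global Spatial Autocorrelation with application to Planar Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A global index of spatial autocorrelation is a sum of local indices, each with a simple permutation distribution. Kashlak and Yuan built an analytic global test by drawing an independent permutation for every row of the weight matrix. Such a draw is not a rearrangement of the data, so it is unclear what it says about the ordinary permutation null. We show that the row-wise Chernoff p-value becomes valid after taking a root. For every gamma index and every binary weight matrix with row sums $o(n)$, a root of order $(1+o(1))\rho$ suffices, where $\rho$ is the fractional number of rooted forests needed to cover the matrix. The constant $\rho$ cannot be lowered in general. The limiting order is exactly 1 on rooted trees, 4 on the square grid, and 3 on optimally oriented planar triangulations. The proof rests on a new entropy inequality for random permutations, which holds along any rooted forest with best constant $1+\Theta(1/\log n)$. For a star, this inequality is the permanent bound of Bristiel and Caputo. We also obtain a Bennett inequality for gamma indices with arbitrary nonnegative weights.

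## 1 Introduction

Take a map with $n$ regions, each having about six neighbours. Colour the western half blue and the eastern half orange. If the colours are shuffled, this pattern returns with probability at least $2^{-n}$. If instead every region draws a fresh set of neighbours independently, the chance that nearly all neighbours agree is about $2^{-6n}$. The second calculation overstates the evidence by a sixth power. How large can this discrepancy be for other data and other maps, and can it be repaired? We answer both questions in terms of a covering number of the weight matrix.

Moran's $I$ and Geary's $C$ are instances of the gamma index (Mantel, 1967), which Anselin (1995) decomposed into local indices. A local index is tested by fixing one observation and permuting the rest. A global index is tested by permuting all observations at once (Sokal et al., 1998). Kashlak and Yuan (2020) proposed a third scheme, in which each local index receives its own permutation, so that the global statistic becomes a sum of independent terms. Wang and Kashlak (2021) extended it to panel data. To our knowledge, this scheme has been compared with the ordinary permutation test only by simulation.

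The closest general tool is the Brascamp–Lieb inequality on the symmetric group of Barthe et al. (2011), an analogue of the inequality of Finner (1992). As Remark 2 explains, it gives a root of order $2(c+1)$, where $c$ is the largest column sum of the weight matrix. Our order $\rho$ is at most half of this. Zou et al. (2026) prove concentration inequalities for general double-indexed permutation statistics. These apply to dense weights as well, but involve spectral norms and large constants.

Our approach is through entropy. For independent variables, the chain rule shows that the information carried by the arcs of a forest is at most the total information (Chow and Liu, 1968). This fails for permutations, because values already used are unavailable later. For single coordinates, Carlen et al. (2006) showed that the loss is at most a factor 2, and Bristiel and Caputo (2024) found the exact factor. We prove that a factor $1+O(1/\log n)$ suffices on every forest. Related Brégman-type bounds count spanning trees and factors in terms of the degrees of a host graph (Beke et al., 2026; Lee, 2026). A test requires instead an inequality for arbitrary proximities with no additive error.

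Section 2 describes the two randomizations. The results are stated in Section 3 and applied to maps in Section 4. Proofs are collected in the appendix.

## 2 Methods for testing spatial association

### 2.1 Local and global gamma indices

Let $n\ge3$, $N=n-1$ and $[n]=\{1,\dots,n\}$. The weight matrix $W\neq0$ is $n\times n$ with zero diagonal and need not be symmetric. It is binary unless stated otherwise, and we call $(i,j)$ an *arc* if $w_{ij}=1$. Write $m_i=\sum_jw_{ij}$ and $m=\max_im_i$.

The data enter through a real matrix $\Lambda$ of proximities. For example, $\lambda_{uv}=(y_u-\bar y)(y_v-\bar y)$ gives Moran's statistic, and $\lambda_{uv}=-(y_u-y_v)^2$ gives Geary's with the sign reversed. When observation $\sigma(i)$ is placed at vertex $i$, the local and global indices are
$$
\gamma_i(\sigma)=\sum_jw_{ij}\lambda_{\sigma(i)\sigma(j)},\qquad \gamma(\sigma)=\sum_i\gamma_i(\sigma).
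$$
We denote the mean and variance of $(\lambda_{uv})_{v\ne u}$ by $\bar\lambda_{-u}$ and $s_u^2$.

### 2.2 Total and row-wise randomization

Under *total randomization*, $\sigma$ is uniform on $\mathbb S_n$. We write $\mathrm P_0$ and $\mathrm E_0$ for this law. A test that is valid under $\mathrm P_0$ for all data is valid for exchangeable observations.

Under *row-wise randomization*, $\sigma$ is held fixed and $\gamma(\sigma)$ is compared with $\sum_i\gamma_i(\sigma\pi_i)$. Here the $\pi_i$ are independent and uniform subject to $\pi_i(i)=i$. For $\theta\ge0$, the row-wise upper tail probability is at most the Chernoff p-value
$$
Q_\theta(\sigma)=e^{-\theta\gamma(\sigma)}\prod_{i=1}^n\mathrm E_{\pi_i}e^{\theta\gamma_i(\sigma\pi_i)}.
$$
The $i$th factor is a normalized elementary symmetric polynomial. It can be evaluated in $O(nm_i)$ operations without simulation.

We say that $p>0$ is *valid* for $W$ if
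$$
\mathrm P_0\big(Q_\theta^{1/p}\le\alpha\big)\le\alpha\quad\text{for all }\Lambda,\ \theta\ge0\text{ and }\alpha\in(0,1).
$$
Let $p^*(W)$ be the infimum of the valid $p$.

In a Gaussian Chernoff bound, taking the $p$th root multiplies the variance by $p$. The global formula of Kashlak and Yuan (2020) is a Gaussian tail with twice the row-wise variance, so it corresponds to $p=2$. We do not use their tail bounds.

### 2.3 Covering a weight matrix by forests

A *rooted forest* is a set of arcs with no directed cycle in which every vertex has at most one incoming arc. Arcs thus point from parent to child. For nonnegative $W$, put $w(S)=\sum_{i,j\in S}w_{ij}$ and
$$
\rho(W)=\max\left\{\max_j\sum_iw_{ij},\ \max_{|S|\ge2}\frac{w(S)}{|S|-1}\right\}.
$$
By the branching polytope theorem of Edmonds (1967), $W/\rho(W)$ is a convex combination of incidence matrices of rooted forests. If $W$ is binary with largest column sum $c$, then $w(S)\le|S|\min(c,|S|-1)$, and so $c\le\rho(W)\le c+1$.

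## 3 Theory

Throughout, $C$ denotes an absolute constant that may change from line to line.

### 3.1 Analytic permutation test for the Global Gamma Index

We impose the same connectivity condition as Kashlak and Yuan (2020).

**Condition 1.** The row sums satisfy $m\le n/2$.

**Theorem 1 (Row-wise test).** *Let $W$ be binary and satisfy Condition 1, and let*
$$
p=\rho(W)\left(1+\frac{C}{\log(n/m)}\right).
$$
*Then $\mathrm E_0\,Q_\theta^{-1/p}\le1$ for every $\Lambda$ and every $\theta\ge0$. Consequently, $p$ is valid for $W$.*

No centring, symmetry or moment assumption is placed on $\Lambda$.

**Remark 1 (Choice of $\theta$).** The value of $\theta$ may depend on the unordered data, and several values may be combined by a union bound. If all row sums are equal, the product in $Q_\theta$ does not depend on $\sigma$. The rejection region then has the form $\{\gamma\ge t\}$, and the optimized p-value $(\inf_\theta Q_\theta)^{1/p}$ is also valid.

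**Remark 2 (Comparison with earlier work).** Barthe et al. (2011, Section 4.2.2) prove the following. Suppose each $F_i\ge0$ depends only on $\sigma$ restricted to a set $I_i$, and every pair of vertices meets at most $p$ of these sets. Then $\mathrm E_0\prod_iF_i^{1/p}\le\prod_i(\mathrm E_0F_i)^{1/p}$.

Take $I_i=\{i\}\cup\{j:w_{ij}=1\}$ and $F_i=e^{\theta\gamma_i(\sigma)}/\mathrm E_{\pi_i}e^{\theta\gamma_i(\sigma\pi_i)}$, which has mean one. This shows that $p=2(c+1)$ is valid for every $n$.

### 3.2 Sharpness of the root

**Theorem 2 (Lower bounds).**

*(a) For every binary $W$ and every nonempty $S\subseteq[n]$,*
$$
p^*(W)\ge\frac{w(S)}{|S|}\cdot\frac{\log(N/m^2)}{\log n}-\frac1{\log n}.
$$

*(b) Let $W_n$ have average row sum $\bar m_n$. Suppose its vertices can be split into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ with $o(n\bar m_n)$ arcs between them. Then $p^*(W_n)\ge(1-o(1))\bar m_n$. Geary's statistic on binary data already forces this bound.*

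*(c) Fix any binary $W$. Let $W_n$ consist of $\lfloor n/\log n\rfloor$ disjoint copies of $W$ together with isolated vertices. Then $\rho(W_n)=\rho(W)$ and $p^*(W_n)\to\rho(W)$.*

Part (c) shows that both terms in the definition of $\rho$ are needed, with constant one. In part (b), Moran's statistic gives the same family of p-values when $n$ is even, since the two proximities are then affinely related. All three bounds persist if $Q_\theta$ is replaced by the exact row-wise tail probability, which is smaller.

### 3.3 An entropy inequality for permutations

Let $\sigma$ now have an arbitrary law $\mu$ on $\mathbb S_n$. Its relative entropy with respect to the uniform law is
$$
\mathcal D=\sum_\sigma\mu(\sigma)\log\big(n!\,\mu(\sigma)\big).
$$
For $i\ne j$ and $u\ne v$, define
$$
f_{ij}(u,v)=N\,\mathrm P\big(\sigma(j)=v\mid\sigma(i)=u\big),\qquad d_{ij}=\mathrm E\log f_{ij}\big(\sigma(i),\sigma(j)\big).
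$$
Thus $d_{ij}$ is the mean relative entropy of $\sigma(j)$ given $\sigma(i)$, with respect to the uniform law on the other $N$ values. Let $K_n$ be the least constant such that
$$
\sum_{(i,j)\in F}d_{ij}\le K_n\mathcal D \tag{1}
$$
for every law $\mu$ and every rooted forest $F$ on $[n]$.

**Theorem 3 (Forest entropy inequality).** *For all $n\ge3$,*
$$
\frac{N\log N}{\log N!}\le K_n\le1+\frac C{\log n}.
$$

The left side is $1+(1+o(1))/\log n$, so the error term has the optimal order. When $F$ is a star, conditioning on its centre reduces (1) to subadditivity of entropy on $\mathbb S_N$. Bristiel and Caputo (2024) proved that inequality with the constant on the left. Theorem 3 allows any depth and any degrees.

Combining (1) with Edmonds' theorem gives, for every nonnegative $W$,
$$
\sum_{i,j}w_{ij}d_{ij}\le K_n\,\rho(W)\,\mathcal D. \tag{2}
$$

### 3.4 Extensions to non-binary weights

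The next result needs neither binary weights nor Condition 1. Define
$$
T=\gamma(\sigma)-\sum_im_i\bar\lambda_{-\sigma(i)},\qquad V=\sum_im_is_{\sigma(i)}^2,\qquad \varphi(x)=x\log x-x+1.
$$
For binary weights, $T$ is the centred statistic of Kashlak and Yuan (2020), and $V$ is their variance without its finite-population corrections.

**Corollary 1 (Bennett inequality).** *Let $W$ be nonnegative and $p=K_n\rho(W)$. Let $B>0$ satisfy $\lambda_{uv}-\bar\lambda_{-u}\le B$ for all $u\neq v$. Then, for $t,z>0$,*
$$
\mathrm P_0(T\ge t,\ V\le z)\le\exp\left\{-\frac z{pB^2}\,\varphi\Big(1+\frac{Bt}z\Big)\right\}\le\exp\left\{-\frac{t^2}{2p(z+Bt/3)}\right\}.
$$

One may take $z=\max_\sigma V$, which is found by sorting. On a rooted forest of any maximum degree, the exponent is the classical one for independent sums, up to the factor $K_n\to1$.

## 4 Analysis of maps

An *orientation* of a graph is a binary matrix $W$ such that $W+W^{\mathsf T}$ is the adjacency matrix. It assigns each border to one of the two regions sharing it. For symmetric $\Lambda$, this only halves the global index, so the ordinary permutation test is unchanged. The local indices do change, and the required root can become much smaller.

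**Corollary 2 (Planar maps).** *Let $\mathcal G_n$ be planar graphs with $n$ vertices and maximum degree $o(n)$.*

*(a) Some orientation of $\mathcal G_n$ has $p^*\le3+o(1)$.*

*(b) If $\mathcal G_n$ has $3n-o(n)$ edges, then every orientation has $p^*\ge3-o(1)$, and the adjacency matrix has $p^*\ge6-o(1)$.*

*(c) If $\mathcal G_n$ is a tree oriented away from a root, then $p^*\to1$.*

Lattices are handled in the same way. Each of the $d$ neighbour offsets of a lattice defines a union of directed paths, which is a rooted forest. Hence $\rho\le d$. Cutting a square grid through the middle and applying Theorem 2(b) gives $p^*\to d$. The table summarizes these cases, assuming maximum degree $o(n)$.

| Weight matrix | Root from Remark 2 | Limit of $p^*$ |
|---|---|---|
| Rooted tree | 4 | 1 |
| Path, both directions | 6 | 2 |
| Square grid, rook neighbours | 10 | 4 |
| Square grid, queen neighbours | 18 | 8 |
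| Triangulation, oriented along three forests | 8 | 3 |

A square root is therefore asymptotically correct for a transect, but it is insufficient on these two-dimensional maps. This statement concerns validity at all levels simultaneously. It does not conflict with the good behaviour that Kashlak and Yuan (2020) observed at conventional levels.

## 5 Discussion and Future Extensions

We have not made the constant $C$ explicit. For a given map of moderate size, the root of Remark 2 is the one to use. Its order is at most 8 on any planar map oriented along three forests. Theorems 1 and 2 identify how far this can be reduced on large maps.

Three questions remain. The first is the exact value of $K_n$. The second is the value of $p^*(W)$ when $\rho(W)$ is determined by a few exceptional vertices, where our bounds need not meet. The third is whether Theorem 1 holds for the exact row-wise tail probability in place of its Chernoff bound.

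## References

Anselin, L. (1995). Local indicators of spatial association—LISA. *Geographical Analysis* 27, 93–115.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 153–180.

Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2177–2216.

Beke, C., Bošković, V., Kamčev, N. and Wang, Y. (2026). Optimal bounds on spanning tree embeddings. arXiv:2610.08362.

Bristiel, A. and Caputo, P. (2024). Entropy inequalities for random walks and permutations. *Ann. Inst. H. Poincaré Probab. Statist.* 60. arXiv:2109.06009.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 1–18.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14, 462–467.

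Diks, K., Djidjev, H. N., Sýkora, O. and Vrťo, I. (1993). Edge separators of planar and outerplanar graphs with applications. *J. Algorithms* 14, 258–279.

Edmonds, J. (1967). Optimum branchings. *J. Res. Nat. Bur. Standards* 71B, 233–240.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15, R66.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

Kashlak, A. B. and Yuan, W. (2020). Computation-free nonparametric testing for local and global spatial autocorrelation with application to the Canadian electorate. arXiv:2012.08647.

Lee, H. (2026). Kahn–Lovász-type inequalities for graph factors. arXiv:2608.20303.

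Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Research* 27, 209–220.

Nash-Williams, C. St. J. A. (1964). Decomposition of finite graphs into forests. *J. London Math. Soc.* 39, 12.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* 77, 161–164.

Sokal, R. R., Oden, N. L. and Thomson, B. A. (1998). Local spatial autocorrelation in a biological model. *Geographical Analysis* 30, 331–354.

Wang, J. and Kashlak, A. B. (2021). Local statistics for spatial panel models with application to the US electorate. arXiv:2110.10622.

Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

## A Proofs

We repeatedly use Gibbs' inequality. If $P$ and $U$ are laws on a finite set and $g\ge0$ is positive on the support of $P$, then
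$$
\mathrm E_P\log g\le D(P\|U)+\log\mathrm E_Ug. \tag{3}
$$
For a function of $(u,v)$, we write $\operatorname{avg}_v$ for its average over the $N$ values $v\ne u$. Under the expectation $\mathrm E\operatorname{avg}_v$, we set $u=\sigma(i)$. Since $\operatorname{avg}_vf_{ij}=1$, we have $d_{ij}=\mathrm E\operatorname{avg}_v\varphi(f_{ij})$.

### A.1 Entropy Proofs

The chain rule gives $0\le d_{ij}\le\mathcal D$, so $K_n\le N$ is finite. We will show that $K_n\le1+CK_n/\log n$.

The proof reveals $\sigma$ in a random order, as in Radhakrishnan (1997). Here the order must usually place parents before children, while leaving a nearly uniform set of unrevealed vertices. We begin its construction with the shifting device of Baker (1994).

**Lemma 1.** *Let $a_{ik}\ge0$ for $i\ne k$, with $\sum_ia_{ik}\le a$ for every $k$. Then $\sum_{i\neq k}a_{ik}d_{ik}\le2aK_n\mathcal D$.*

*Proof.* Let $i(k)$ maximize $d_{ik}$ over $i\neq k$. The sum is at most $a\sum_kd_{i(k),k}$. The arcs $(i(k),k)$ with $i(k)<k$ form a rooted forest, and so do those with $i(k)>k$. Apply (1) to each. ∎

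**Lemma 2.** *Let $F$ be a rooted forest on $[n]$ whose directed paths have at most $L$ vertices, and let $h=\lceil n^{2/3}\rceil$. Then $[n]$ can be partitioned into a set $H$ with $|H|\le(L+2)n^{2/3}$ and bins of exactly $h$ vertices, with the following property. The parent of any vertex lies in $H$ or in the same bin as that vertex.*

*Proof.* Call a vertex heavy if it has more than $n^{1/3}$ descendants, counting itself. Each vertex is a descendant of at most $L$ vertices, so there are at most $Ln^{2/3}$ heavy vertices. The parent of a heavy vertex is heavy. The other vertices split into subtrees, each of size at most $n^{1/3}$.

Place these subtrees whole into a bin until it holds at least $h$ vertices. Remove vertices from the last subtree added, in order of increasing depth, until exactly $h$ remain in the bin. Then start a new bin.

Let $H$ consist of the heavy vertices, the removed vertices and the final unfinished bin. There are at most $n^{1/3}$ full bins, each losing fewer than $n^{1/3}$ vertices. The unfinished bin has fewer than $n^{2/3}$ vertices. This gives the bound on $|H|$, and the parent property holds by construction. ∎

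For a fixed ordering of $[n]$, let $R_j$ consist of $j$ and all later vertices. Let $\mathcal D_j\geq0$ be the mean relative entropy of $\sigma(j)$ given the earlier values, with respect to the uniform law on $\sigma(R_j)$. The chain rule states that $\mathcal D=\sum_j\mathcal D_j$.

**Lemma 3.** *Let $A\ge e^2$ and $i\ne j$. There are numbers $x_k$, $k\ne i$, that sum to zero and satisfy*
$$
x_k\le Ad_{ik}+3d_{ij},\qquad -x_k\le\frac{d_{ik}}{\log A}+(A^2\log A)\,d_{ij}, \tag{4}
$$
*such that, for every ordering in which $i$ precedes $j$,*
$$
\mathcal D_j\ge d_{ij}-\frac{2d_{ij}}{\log A}\log\frac N{|R_j|}-\frac1{|R_j|}\sum_{k\in R_j}x_k. \tag{5}
$$

*Proof.* Write $f=f_{ij}$ and define
$$
\beta(u)=\operatorname{avg}_vf\,\mathbf 1[f>A],\qquad \psi(u,v)=f\,\mathbf 1[f\le A]-1+\beta(u),\qquad x_k=\mathrm E\,\psi\big(\sigma(i),\sigma(k)\big).
$$
Then $-1\le\psi\le A$ and $\operatorname{avg}_v\psi=0$, so the $x_k$ sum to zero.

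For $x>A$, we have $\varphi(x)\ge x(\log x-1)\ge\frac12x\log A$. Hence
$$
\mathrm E\beta(\sigma(i))\le\frac{2d_{ij}}{\log A}. \tag{6}
$$
Since $\varphi''(x)=1/x$, we have $(x-1)^2\le2A\varphi(x)$ on $[0,A]$. Also $\varphi(x)\ge1$ for $x>A$. Centring reduces the mean square, and therefore
$$
\mathrm E\operatorname{avg}_v\psi^2\le\mathrm E\operatorname{avg}_v\big(f\mathbf 1[f\le A]-1\big)^2\le2Ad_{ij}.
$$

Suppose $\eta\psi\le a$ with $a\ge0$. Apply (3) to $\sigma(k)$ given $\sigma(i)$, and use $e^x\le1+x+e^ax^2/2$ for $x\le a$. This gives
$$
\eta x_k\le d_{ik}+\mathrm E\log\operatorname{avg}_ve^{\eta\psi}\le d_{ik}+e^a\eta^2Ad_{ij}.
$$
The choices $(\eta,a)=(1/A,1)$ and $(\eta,a)=(-\log A,\log A)$ yield (4).

For (5), let $t=|R_j|/N\le1$. We shrink the large values of $f$ by setting
$$
g=f\,\mathbf 1[f\le A]+tf\,\mathbf 1[f>A].
$$
The probability that $f(\sigma(i),\sigma(j))>A$ equals $\mathrm E\beta(\sigma(i))$. Thus
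$$
\mathrm E\log g\big(\sigma(i),\sigma(j)\big)=d_{ij}-\mathrm E\beta(\sigma(i))\log(1/t).
$$
Because $t/|R_j|=1/N$, the large values contribute at most $\beta(\sigma(i))$ to the average of $g$ over $\sigma(R_j)$. Using $\log x\le x-1$,
$$
\log\Big(\frac1{|R_j|}\sum_{k\in R_j}g\big(\sigma(i),\sigma(k)\big)\Big)\le\frac1{|R_j|}\sum_{k\in R_j}\psi\big(\sigma(i),\sigma(k)\big).
$$
Now apply (3) to $\sigma(j)$ given the earlier values, with test function $g(\sigma(i),\cdot)$. Taking expectations and using (6) proves (5). ∎

*Proof of Theorem 3.* For the lower bound, let $\mu$ be uniform on the $n$ cyclic shifts. Then $\mathcal D=\log N!$ and every $d_{ij}$ equals $\log N$. Take $F$ to be a spanning tree.

For the upper bound, we may assume that $n$ is large, since $K_n\le N$. Fix $F$ and $\mu$, and set
$$
L=\lceil\log n\rceil,\qquad\delta=Ln^{-1/3},\qquad A=n^{1/10}.
$$

*The random order.* Choose a residue $s$ modulo $L$ uniformly. Delete every arc of $F$ that enters a vertex of depth congruent to $s$. The remaining forest $F_s$ satisfies the hypothesis of Lemma 2. Let $H$ and $b$ bins of size $h$ be the resulting partition. Then $b\sim n^{1/3}$ and $(b-1)h\ge n(1-C\delta)$.

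List $H$ first, followed by the bins in uniformly random order. Within each part, use a fixed order of increasing depth. Every arc of $F_s$ then points forward. All these choices are independent of $\sigma$.

Fix an arc $(i,j)\in F$. If $j$ lies in a bin, let $r$ be the number of later bins, which is uniform on $\{0,\dots,b-1\}$. Call the arc *usable* if it belongs to $F_s$ and either $j\in H$ or $r\ge b/L$. It is usable with probability at least $1-3/L$.

If $j\in H$, then $|R_j|\ge bh$. Otherwise $|R_j|\geq rh$. Since $bh\ge N/2$ and $\sum_{r=1}^{b-1}\log(b/r)=\log(b^b/b!)\le b$, averaging over the order gives
$$
\mathrm E\Big[\mathbf 1[\text{usable}]\log\frac N{|R_j|}\Big]\le2. \tag{7}
$$

*The unrevealed set is nearly uniform.* Condition on $s$, and on $r$ if $j\notin H$, and suppose the arc is usable. Then $|R_j|$ is fixed. The numbers
$$
\omega_k=\mathrm P(k\in R_j)/|R_j|,\qquad k\ne i,
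$$
sum to one, and they obey the following bounds.

- If $j\in H$, then $\omega_k\le1/(bh)$ for all $k$.
- If $j$ is in a bin and $k$ is outside that bin, then $\omega_k\le\frac r{b-1}\cdot\frac1{rh}=\frac1{(b-1)h}$.
- If $j$ and $k$ share a bin, then $\omega_k\le1/(rh)\le2L/N$.

In every case,
$$
\omega_k-\frac1N\le a_{jk}:=\frac{C\delta}N+\frac{2L}N\,\mathbf 1[j,k\text{ share a bin}].
$$
The matrix $(a_{jk})$ depends only on $s$, and its row and column sums are at most $C\delta$. The negative parts $(1/N-\omega_k)_+$ are each at most $1/N$. They have the same sum as the positive parts, which is at most $C\delta$.

Take the $x_k$ from Lemma 3. They sum to zero, so (4) gives
$$
\sum_{k\ne i}\omega_kx_k=\sum_{k\ne i}\Big(\omega_k-\frac1N\Big)x_k\le C\delta(A^2\log A)\,d_{ij}+\sum_{k\ne i}\Big(Aa_{jk}+\frac1{N\log A}\Big)d_{ik}. \tag{8}
$$

*Summing over the arcs.* Each vertex has at most one parent and each $\mathcal D_j$ is nonnegative. Hence $\mathcal D$ is at least the sum of $\mathcal D_j$ over the usable arcs $(i,j)$. Insert (5), average over the order, and use (7) and (8) to get
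$$
\mathcal D\ge\Big(1-\frac3L-\frac4{\log A}-C\delta A^2\log A\Big)\sum_{(i,j)\in F}d_{ij}-\mathrm E_s\sum_{(i,j)\in F}\sum_{k\ne i}\Big(Aa_{jk}+\frac1{N\log A}\Big)d_{ik}.
$$

The forest has at most $N$ arcs, and their endpoints $j$ are distinct. For each $k$, the coefficients of the $d_{ik}$ in the last term therefore sum to at most $CA\delta+1/\log A\le C/\log n$. By Lemma 1, that term is at most $CK_n\mathcal D/\log n$.

Also, $\delta A^2\log A=O(n^{-2/15}\log^2n)$ and $\sum_Fd_{ij}\le K_n\mathcal D$. We conclude that
$$
\sum_{(i,j)\in F}d_{ij}\le\Big(1+\frac{CK_n}{\log n}\Big)\mathcal D.
$$
This holds for all $F$ and $\mu$, so $K_n\le1+CK_n/\log n$. As $K_n$ is finite, rearranging completes the proof. ∎

### A.2 Testing Proofs

Each row is sampled without replacement, which requires one more lemma. Its first step is a capacity inequality of the kind studied by Gurvits (2008). For $0<\tau<1$, define
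$$
\kappa(\tau)=\Big(1-\frac{1-\tau}{\log(1/\tau)}\Big)^{-1}.
$$
This function is increasing, because $(1-\tau)/\log(1/\tau)=\int_0^1\tau^a\,da$.

**Lemma 4.** *Let $S$ be a uniform $\ell$-subset of $[N]$, with $0<\ell<N$ and $\tau=\ell/N$. For $x\in\mathbb R^N$ and $q\in[0,1]^N$ with $\sum_vq_v=\ell$,*
$$
\sum_vq_vx_v-\log\mathrm E\exp\Big(\sum_{v\in S}x_v\Big)\le\kappa(\tau)\sum_v\tau\,\varphi(q_v/\tau).
$$

*Proof.* The left side is unchanged when a constant is added to $x$. We may thus assume that the numbers $r_v=\tau e^{x_v}/(1-\tau+\tau e^{x_v})$ sum to $\ell$. Let $Z$ be a sum of independent Bernoulli$(r_v)$ variables. Direct expansion gives
$$
\mathrm P(Z=\ell)=\mathrm P\big(\mathrm{Bin}(N,\tau)=\ell\big)\,\frac{\mathrm E\exp(\sum_{v\in S}x_v)}{\prod_v(1-\tau+\tau e^{x_v})}.
$$
Hoeffding (1956, Theorem 5) shows that, among sums of $N$ independent Bernoulli variables with integer mean $\ell$, the binomial has the smallest probability of equalling $\ell$. So the fraction is at least one. Applying (3) to each two-point law now yields
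$$
\sum_vq_vx_v-\log\mathrm E\exp\Big(\sum_{v\in S}x_v\Big)\le\sum_v\Big[\tau\,\varphi\Big(\frac{q_v}\tau\Big)+(1-\tau)\,\varphi\Big(\frac{1-q_v}{1-\tau}\Big)\Big].
$$

The ratio $\varphi(y)/(y-1)^2=\int_0^1(1-a)/(1+a(y-1))\,da$ is decreasing in $y$ and equals one at $y=0$. The second term in the bracket is therefore at most $(q_v-\tau)^2/(1-\tau)$. Since $q_v/\tau\le1/\tau$, the first term is at least
$$
(q_v-\tau)^2\,\frac{\log(1/\tau)-1+\tau}{(1-\tau)^2}.
$$
Hence the second term is at most $\kappa(\tau)-1$ times the first. ∎

*Proof of Theorem 1.* Let $\sigma$ have any law $\mu$. Fix a row $i$ with $m_i>0$ and condition on $\sigma(i)=u$. Apply Lemma 4 on the values $v\ne u$, with $\ell=m_i$, $x_v=\theta\lambda_{uv}$ and
$$
q_v=\sum_jw_{ij}\,\mathrm P\big(\sigma(j)=v\mid\sigma(i)=u\big).
$$
We have $q_v\le1$, because $W$ is binary and $\sigma$ is injective. Moreover, $q_v/\tau$ is the average of $f_{ij}(u,v)$ over the neighbours $j$ of $i$. Convexity of $\varphi$ gives
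$$
\sum_v\tau\,\varphi(q_v/\tau)\le\sum_jw_{ij}\operatorname{avg}_v\varphi(f_{ij}).
$$
Average over $u$, sum over $i$, and use (2). The result is
$$
-\mathrm E_\mu\log Q_\theta\le\kappa(m/N)\sum_{i,j}w_{ij}d_{ij}\le\kappa(m/N)K_n\,\rho(W)\,\mathcal D.
$$

Condition 1 and $n\ge3$ imply $m/N\le2/3$. Together with Theorem 3, this gives $\kappa(m/N)K_n\le1+C/\log(n/m)$. Therefore $-\mathrm E_\mu\log Q_\theta\le p\mathcal D$ for every $\mu$.

Finally, choose $\mu$ proportional to $Q_\theta^{-1/p}$. For this law,
$$
\log\mathrm E_0Q_\theta^{-1/p}=-\frac1p\,\mathrm E_\mu\log Q_\theta-\mathcal D\le0.
$$
Validity follows from Markov's inequality. ∎

*Proof of Corollary 1.* For $\theta\ge0$, put $G(\theta)=(e^{\theta B}-1-\theta B)/B^2$. Since $(e^x-1-x)/x^2$ is increasing,
$$
\log\operatorname{avg}_ve^{\theta(\lambda_{uv}-\bar\lambda_{-u})}\le G(\theta)s_u^2.
$$
Apply (3) to $\sigma(j)$ given $\sigma(i)$, multiply by $w_{ij}$ and sum. By (2), every law $\mu$ satisfies
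$$
\theta\,\mathrm E_\mu T-G(\theta)\,\mathrm E_\mu V\le p\mathcal D.
$$
We may assume the event $\{T\ge t,V\le z\}$ is nonempty. Take $\mu$ uniform on it, so that $\mathcal D=-\log\mathrm P_0(T\ge t,V\le z)$. The choice $\theta=B^{-1}\log(1+Bt/z)$ gives the first bound. The second follows from $\varphi(1+x)\ge x^2/(2+2x/3)$. ∎

### A.3 Sharpness Proofs

*Proof of Theorem 2.* Suppose $Q_\theta\le q<1$ on an event $\mathcal A$. Validity at level $\alpha=q^{1/p}$ requires $\mathrm P_0(\mathcal A)\le q^{1/p}$. Hence
$$
p^*\ge\frac{\log(1/q)}{\log(1/\mathrm P_0(\mathcal A))}. \tag{9}
$$
Maclaurin's inequality for elementary symmetric polynomials gives
$$
\mathrm E_{\pi_i}e^{\theta\gamma_i(\sigma\pi_i)}\le\big(\operatorname{avg}_ve^{\theta\lambda_{\sigma(i)v}}\big)^{m_i}. \tag{10}
$$
In particular, if $\Lambda$ takes values in $\{0,1\}$, then
$$
\log(1/Q_\theta)\ge\theta\gamma(\sigma)-e^\theta\sum_im_i\bar\lambda_{-\sigma(i)}. \tag{11}
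$$

(a) We may assume that the claimed bound is positive, so that $m^2<N$. Let $\lambda_{uv}=w_{uv}\mathbf 1[u,v\in S]$, and let $\mathcal A$ be the event that $\sigma$ fixes $S$ pointwise. Then $\mathrm P_0(\mathcal A)\ge n^{-|S|}$. On $\mathcal A$, we have $\gamma=w(S)$, and the sum in (11) is at most $|S|m^2/N$. Take $e^\theta=N/m^2$ and apply (9).

(b) Let $y$ be the indicator of one part and $\lambda_{uv}=-(y_u-y_v)^2$. Let $\xi$ be the number of arcs between the parts. The event $\mathcal A$ that $\sigma$ preserves both parts has probability at least $2^{-n}$, and $\gamma=-\xi$ on it.

For each $u$, at most half of the other observations equal $y_u$. By (10), $Q_\theta\le e^{\theta\xi}(1/2+e^{-\theta})^{n\bar m_n}$ on $\mathcal A$. So (9) gives
$$
\frac{p^*(W_n)}{\bar m_n}\ge\frac{-\log(1/2+e^{-\theta})-\theta\xi/(n\bar m_n)}{\log2}.
$$
Let $n\to\infty$ and then $\theta\to\infty$.

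(c) Summing the inequality $w(S)\le\rho(W)(|S|-1)$ over the copies met by a vertex set shows that $\rho(W_n)=\rho(W)$. Theorem 1 then gives $\limsup p^*(W_n)\le\rho(W)$. For the reverse inequality, let $k=\lfloor n/\log n\rfloor$ and let $M$ be the number of arcs of $W$. We treat the two terms of $\rho$ in turn.

First, take a column of $W$ with the largest sum $c$, and let $U$ be the set of the $k$ copies of its vertex. Put $\lambda_{uv}=\mathbf 1[v\in U]$ and $\mathcal A=\{\sigma(U)=U\}$. Then $\log(1/\mathrm P_0(\mathcal A))\le k\log(en/k)$. On $\mathcal A$, we have $\gamma=kc$, and the sum in (11) is at most $k^2M/N$. With $e^\theta=N/k$, inequality (9) gives
$$
p^*(W_n)\ge\frac{c\log(N/k)-M}{\log(en/k)}\longrightarrow c.
$$

Second, take a vertex set $S$ of $W$ with $|S|\ge2$. Let $\lambda_{uv}$ indicate that $u$ and $v$ lie in the same copy of $S$. Let $\mathcal A$ be the event that $\sigma$ maps every copy of $S$ onto a copy of $S$. Then $\mathrm P_0(\mathcal A)\ge k!\,n^{-k|S|}$. On $\mathcal A$, we have $\gamma=kw(S)$, and the sum in (11) is at most $kM|S|/N$. With $e^\theta=N$, inequality (9) gives
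$$
p^*(W_n)\ge\frac{w(S)\log N-M|S|}{|S|\log n-\log(k/e)}\longrightarrow\frac{w(S)}{|S|-1}.
$$
Thus $\liminf p^*(W_n)\ge\rho(W)$. ∎

*Proof of Corollary 2.* Every planar graph is a union of three forests (Nash-Williams, 1964). Orienting each tree away from a root gives $\rho\le3$, and a single rooted tree has $\rho=1$. Theorem 1 supplies the upper bounds.

A planar graph of maximum degree $\Delta$ can be bisected by removing $O(\sqrt{\Delta n})$ edges (Diks et al., 1993), which is $o(n)$ here. Theorem 2(b) therefore applies. The average row sum tends to 3 for an orientation in part (b), to 6 for the adjacency matrix, and to 1 for a rooted tree. These are the stated lower bounds. ∎
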